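\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\mathrm{cost}}

\title{A Short Analysis of Explainable $k$-medians Clustering\\ under the $\ell_p$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In explainable $k$-medians clustering, proposed by Dasgupta, Frost, Moshkovitz, and Rashtchian (2020), the clusters must be the leaves of a decision tree that tests one coordinate at a time. Makarychev, Papanikolaou, and Shan (2025) proved that, under the $\ell_p$ norm, a tree built from random cuts has competitive ratio $O\big(p(\log k)^{1+1/p-1/p^2}\log\log k\big)$ for every finite $p\ge 1$.

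We give a short, self-contained proof of this theorem, in which one application of H\"older's inequality replaces the case analysis. The proof also yields the stronger bound $O\big(p\log k\,(\log\log k)^{1/p}\big)$. For every fixed $p$, this is within a factor $O((\log\log k)^{1/p})$ of the known lower bound.
\end{abstract}

\section{Introduction}

People affected by an automated decision often need to know why it was made. In center-based clustering the reason is hard to give, because the nearest center of a point depends on all of its features at once. \cite*{DFMR20} therefore suggested describing the clusters by a \emph{threshold tree}. This is a binary tree with $k$ leaves whose internal nodes ask questions of the form ``is $x_i<\theta$?''. Every leaf holds a center, and a point $x\in\R^d$ is assigned to the center $\calT(x)$ of the leaf that it reaches. For a data set $X$, a set $C$ of $k$ reference centers, and a threshold tree $\calT$, let
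\[
\cost_p(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|_p,
\qquad
\cost_p(X,\calT)=\sum_{x\in X}\|x-\calT(x)\|_p .
\]
An algorithm that turns $C$ into $\calT$ has \emph{competitive ratio} $\rho$ if $\E[\cost_p(X,\calT)]\le\rho\cdot\cost_p(X,C)$ on every input. When $C$ is an optimal $k$-medians solution, $\rho$ bounds the price paid for the explanation.

The case $p=1$ is well understood. \cite{DFMR20} proved an upper bound of $O(k)$ and a lower bound of $\Omega(\log k)$. The upper bound was lowered to $O(\log^2 k)$ by \cite*{GJPS21}, and to $O(\log k\log\log k)$ by \cite{MS21} and \cite*{EMN22}. \cite{MS23} then obtained $2\ln k+2$, and \cite*{GPSY23} obtained the asymptotically tight ratio $1+H_{k-1}$, where $H_{k-1}$ is a harmonic number. See also \cite{K26} on deterministic and exact algorithms for fixed centers.

For $p=2$, \cite{MS21} achieved the ratio $\tilde O(\log^{3/2}k)$. \cite*{MPS25} extended that algorithm to every finite $p\ge1$. Their main result (Theorem~3.1 of their paper) is that its competitive ratio is
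\[
O\big(p\,(\log k)^{1+1/p-1/p^2}\log\log k\big).
\]
We know of no other proof of this bound. They also gave a lower bound of $\Omega(\log k)$ for each fixed $p$ and a dynamic implementation of the algorithm, neither of which we revisit.

In this paper we give a simpler analysis of their algorithm, which shows that the ratio is
\[
O\big(p\,\log k\,(\log\log k)^{1/p}\big)
\]
with an absolute hidden constant. (Throughout, $\log\log k$ is understood to be at least $1$.) This implies their bound for all $p\ge1$ and improves it for all $p>1$. In the Euclidean case the ratio drops from $O(\log^{5/4}k\,\log\log k)$ to $O(\log k\sqrt{\log\log k})$. Like theirs, our theorem allows approximate medians and general stopping rules. One boundary case of the stopping rule needs a correction, which we explain in Section~\ref{sec:algorithm}.

\subsection{Techniques}

The algorithm picks an \emph{anchor} $m$, an approximate median of the centers in a cell, and draws cuts $(i,\theta)$ with density proportional to $|\theta-m_i|^{p-1}$. Fix a point $x$ and its nearest center $c$. A cut that takes $c$ away from $x$ makes $x$ pay a penalty $\phi$, so the expected cost of $x$ is governed by the products $|\theta-m_i|^{p-1}\phi$.

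\cite{MPS25} sort the steps into light and heavy ones and the cuts into safe and unsafe ones. They bound three cases by three different arguments, and balancing the cases produces the extra exponent $1/p-1/p^2$. Their proof also needs a comparison between radius and diameter, a surrogate for the diameter, and two halving lemmas with their failure events.

We instead apply H\"older's inequality once, over all steps, coordinates, and random outcomes together. This leaves two weighted sums, one of $|\theta-m_i|^p$ and one of $\phi^p$, and each has a direct meaning. The first is the expected number of cuts of a certain kind. Every such cut, except possibly the last, separates $c$ from the anchor and so leaves $c$ with a constant factor fewer centers. Hence there are $O(\log k)$ of them. For the second, we measure time so that a center at distance $r$ from $c$ is cut away at rate at least $(r/2)^p$, \emph{wherever the anchor is}. Then $\phi^p$ is at most about $4^p(\log k)/s$ at time $s$, and the sum is a truncated harmonic integral.

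Several ingredients come from earlier work. The self-referential bound $A$, the fallback center, and the form of the penalty are due to \cite{MS21,MS22} and are also used by \cite{MPS25}. For $p=2$, a sum like our second one is bounded by a halving argument in the analysis of bi-criteria $k$-means by \cite{MS22}. Counting separations from the anchor appears in the light-cut case of \cite{MPS25}. Our notion of time is a discrete relative of the exponential clocks of \cite{GPSY23} and \cite{MS23}. Our contribution is the reduction of the whole cost to these two sums, together with short proofs of their bounds.

\section{Algorithm}\label{sec:algorithm}

We recall the algorithm of \cite{MPS25}. From now on $\|\cdot\|$ is the $\ell_p$ norm and $C\subset\R^d$ is a set of $k\ge2$ centers. A \emph{cut} $(i,\theta)$ sends a point $y$ to the left if $y_i<\theta$ and to the right otherwise. It \emph{separates} two points if it sends them to different sides. We write $C_u$ for the set of centers that reach node $u$. The algorithm starts with a one-node tree and calls \textsc{Partition\_Leaf} (Figure~\ref{fig:alg}) on the root.

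The procedure uses two oracles. $\textsc{Get\_Anchor}(C_u)$ returns any point $m$ such that, for every $i$, each of the open half-spaces $\{y:y_i<m_i\}$ and $\{y:y_i>m_i\}$ contains at most $\frac34|C_u|$ centers of $C_u$. The coordinate-wise median qualifies, as does every anchor allowed by \cite{MPS25}. $\textsc{Stopping\_Oracle}$ is arbitrary. Both oracles may be randomized and may depend on the \emph{history}, by which we mean the record of the run so far. Each cut is drawn with fresh randomness.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}
\textbf{Algorithm} \textsc{Partition\_Leaf}
\end{center}
\textbf{Input:} a leaf $u$ with $|C_u|\ge2$\\
\textbf{Output:} a subtree rooted at $u$ with one center in each leaf
\begin{enumerate}
\item Let $m=\textsc{Get\_Anchor}(C_u)$ and $v=u$.
\item Repeat:
\begin{enumerate}
\item Let $R=\max_{a\in C_v}\|a-m\|$. Choose $i\in\{1,\dots,d\}$, $\sigma\in\{\pm1\}$, and $Z\in[0,R^p]$ uniformly and independently. The cut drawn for $v$ is $\omega=(i,\,m_i+\sigma Z^{1/p})$.
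\item If $\omega$ separates $m$ from every center in $C_v$, leave the loop.
\item If $\omega$ separates two centers in $C_v$, split $v$ by $\omega$ and replace $v$ with its child on the side of $m$.
\item If $|C_v|=1$ or \textsc{Stopping\_Oracle} returns True, leave the loop.
\end{enumerate}
\item Recurse on every leaf of the subtree of $u$ that still has two or more centers.
\end{enumerate}
\end{tcolorbox}
\caption{The partitioning procedure.}
\label{fig:alg}
\end{figure}

Step 2(b) is not listed by \cite{MPS25}, but it is a valid stopping rule in their sense: when it fires, every leaf of the subtree has at most $\frac34|C_u|$ centers. It never fires in the standard setting, where $m$ is the median and the loop stops once $|C_v|\le|C_u|/2$. It cannot be omitted for general oracles, since the competitive ratio can then be unbounded (Appendix~\ref{apx:stopping}).

Put $h=1/(2dR^p)$. The cut $(i,\theta)$ drawn in Step 2(a) has density
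\begin{equation}\label{eq:density}
h\,p\,|\theta-m_i|^{p-1}\qquad\text{on the range }|\theta-m_i|\le R .
\end{equation}
This range contains every threshold between two centers $a,b\in C_v$. One half of the interval between $a_i$ and $b_i$ lies on a single side of $m_i$. As the density is non-decreasing in $|\theta-m_i|$, this half has probability at least $h(|a_i-b_i|/2)^p$. Summing over $i$ gives
\begin{equation}\label{eq:separate}
\Pr\{\omega\text{ separates $a$ and $b$}\}\ \ge\ h\,\big(\|a-b\|/2\big)^p .
\end{equation}
All anchors lie in the bounding box of $C$, so $h$ is bounded away from zero during the run. By~\eqref{eq:separate}, the algorithm almost surely terminates, and it returns a tree with $k$ leaves.

\section{Analysis of approximation factor}\label{sec:analysis}

Let $L=2+\log_{4/3}k$. Note that $\ln L\ge1$.

\begin{theorem}\label{thm:main}
For every $p\in[1,\infty)$, every set $C$ of $k\ge2$ centers, every data set $X$, and every choice of the oracles, the algorithm returns a threshold tree $\calT$ with $k$ leaves such that
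\[
\E[\cost_p(X,\calT)]\ \le\ 25\,pL(\ln L)^{1/p}\,\cost_p(X,C)
\ =\ O\big(p\log k\,(\log\log k)^{1/p}\big)\,\cost_p(X,C).
\]
\end{theorem}

By linearity of expectation, it is enough to treat a single point $x$. If $x\in C$, then $\calT(x)=x$, so we fix a point $x\notin C$.

\begin{definition}
Let $A$ be the least number such that
$\E\big[\|x-\calT(x)\|\mid H\big]\le A\,\|x-c\|$
for every history $H$ and every center $c$ that shares a leaf with $x$ at the end of $H$.
\end{definition}

We have $1\le A<\infty$, because the distances from $x$ to the centers are finitely many positive numbers. The theorem follows from a recurrence for $A$.

\begin{lemma}\label{lem:recurrence}
$A\le 2+4pL\,(1+p\ln A)^{1/p}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f(y)=2+4pL(1+p\ln y)^{1/p}$ and $A_0=25pL(\ln L)^{1/p}$. Then $\ln A_0\le p+2+2\ln L\le(p+4)\ln L$, so
\[
1+p\ln A_0\le(1+p)(1+2p)\ln L\le 6^p\ln L .
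\]
Thus $f(A_0)\le2+24pL(\ln L)^{1/p}<A_0$. The function $f(y)/y$ is decreasing on $[1,\infty)$, and $f(A)/A\ge1$ by Lemma~\ref{lem:recurrence}. Hence $A<A_0$. Now apply the definition of $A$ to the empty history and the center nearest to $x$.
\end{proof}

\subsection{Radius and anchor bounds}

Fix a history $H$ and a center $c$ that shares a leaf with $x$ at its end, and let $\delta=\|x-c\|$. All probabilities below are conditional on $H$. Let $\omega_1,\omega_2,\dots$ be the cuts drawn after $H$ for the leaf currently containing $x$, whether or not they are used. Let $H_t$ be the history just before $\omega_t$ is drawn. It determines the set $C_t$ of centers in the leaf of $x$, the anchor $m^t$, and the factor $h_t$ in~\eqref{eq:density}. Define the \emph{radius} around $x$ and the \emph{elapsed time} by
\[
r_t=\max_{a\in C_t}\|x-a\|,\qquad s_t=h_1+\dots+h_t,\qquad s_0=0 .
\]

Call a cut \emph{harmful at step $t$} if it separates $c$ both from $x$ and from some center in $C_t$. These are exactly the cuts that would remove $c$ from the leaf of $x$. We follow the run until a harmful cut has been drawn or all centers in the leaf of $x$ are within distance $2\delta$ of $x$. Let $T\ge0$ be the number of steps made by then. Whether $t\le T$ is known before $\omega_t$ is drawn, and
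\[
c\in C_t\quad\text{and}\quad r_t>2\delta\qquad\text{for all }t\le T .
\]

The first bound says that $r_t^p$ decays like $1/s_t$. We use the maximal inequality of \cite{V39}: a non-negative supermartingale with $Y_1\le1$ satisfies $\Pr\{\sup_tY_t\ge b\}\le1/b$ for all $b>0$.

\begin{lemma}\label{lem:radius}
Let $W=\max_{t\le T}s_tr_t^p$, with $W=0$ if $T=0$. Then $\E[W]\le4^pL$.
\end{lemma}

\begin{proof}
Fix a center $a$ with $\|x-a\|>2\delta$, and let $\lambda=(\|x-a\|/4)^p$. We have $\|a-c\|\ge\|x-a\|/2$. So if $t\le T$ and $a\in C_t$, then by~\eqref{eq:separate} the cut $\omega_t$ separates $a$ from $c$ with conditional probability at least $\lambda h_t$. In particular, $\lambda h_t\le1$.

Let $Y_t=e^{\lambda s_{t-1}}$ if $t\le T$ and $a\in C_t$, and let $Y_t=0$ otherwise. If $\omega_t$ separates $a$ from $c$, then $Y_{t+1}=0$. Hence
\[
\E[Y_{t+1}\mid H_t]\le(1-\lambda h_t)\,e^{\lambda h_t}\,Y_t\le Y_t .
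\]
By the maximal inequality and $\lambda h_t\le1$, the probability that $a\in C_t$ and $\lambda s_t>y$ for some $t\le T$ is at most $e^{1-y}$. For each $t\le T$, the radius $r_t$ is attained by such a center $a$. A union bound gives $\Pr\{W>4^py\}\le ke^{1-y}$, and therefore
\[
\E[W]\le4^p\int_0^\infty\min\{1,ke^{1-y}\}\,\mathrm{d}y=4^p(\ln k+2)\le4^pL. \qedhere
\]
\end{proof}

The second bound limits how far harmful cuts are from the anchor. For $z\in\R^d$, let $I_t(z)$ be the set of coordinates $i$ such that the cut $(i,z_i)$ is harmful at step $t$.

\begin{lemma}\label{lem:anchor}
For every $z\in\R^d$,
\[
\E\bigg[\sum_{t\le T}\sum_{i\in I_t(z)}h_t\,|z_i-m^t_i|^p\bigg]\le L .
\]
\end{lemma}

\begin{proof}
Mark step $t\le T$ if $\omega_t$ uses a coordinate in $I_t(z)$ and separates $z$ from $m^t$. For $i\in I_t(z)$, the threshold $z_i$ lies between two centers of $C_t$, and hence in the range of~\eqref{eq:density}. So the inner sum is exactly the probability, given $H_t$, that step $t$ is marked. It suffices to show that at most $L$ steps are marked.

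The cut at a marked step separates $c$ either from $z$ or from $m^t$. In the first case its threshold lies between $c_i$ and the harmful threshold $z_i$. The cut is then harmful too, so $t=T$.

In the second case, all centers that remain with $c$ lie strictly on one side of $m^t_i$. They form at most $3/4$ of the centers with which the current call began. This call draws no more cuts for the leaf of $c$, because either Step 2(c) splits that leaf off or Step 2(b) ends the loop. So after $j$ such steps the leaf of $c$ has at most $(3/4)^jk$ centers, which forces $j\le\log_{4/3}k$. In total, at most $1+\log_{4/3}k\le L$ steps are marked.
\end{proof}

\subsection{Recurrence lemma}

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
Suppose that a cut $\omega$ is harmful at step $t$. Let $M_t(\omega)$ be the distance from $x$ to its \emph{fallback center}, the nearest center of $C_t$ on the same side of $\omega$ as $x$. Define the penalty
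\[
\phi_t(\omega)=\min\{r_t,\ A\,M_t(\omega)\}.
\]
For all other cuts let $\phi_t(\omega)=0$. Once a harmful cut $\omega_t$ is drawn, the conditional expected cost of $x$ is at most $\phi_t(\omega_t)$, by the definitions of $r_t$ and $A$. If none of $\omega_1,\dots,\omega_T$ is harmful, the cost is at most $2\delta$. Thus
\[
\E\|x-\calT(x)\|\le2\delta+\E\bigg[\sum_{t\le T}\phi_t(\omega_t)\bigg].
\]
Let $\delta_i=|x_i-c_i|$. A harmful cut $(i,\theta)$ has $\theta=c_i+\xi(x_i-c_i)$ for some $\xi\in[0,1]$. We condition the $t$-th term on $H_t$, integrate against the density~\eqref{eq:density}, and change variables from $\theta$ to $\xi$. All terms are non-negative, so we may exchange sums and integrals to get
\begin{equation}\label{eq:cost}
\E\|x-\calT(x)\|\le2\delta+p\int_0^1F\big(c+\xi(x-c)\big)\,\mathrm{d}\xi,
\end{equation}
where
\[
F(z)=\E\bigg[\sum_{t\le T}\sum_{i\in I_t(z)}h_t\cdot|z_i-m^t_i|^{p-1}\cdot\delta_i\,\phi_t(i,z_i)\bigg].
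\]

We claim that in every run, every cut $\omega$ satisfies
\begin{equation}\label{eq:penalty}
\sum_{t\le T}h_t\,\phi_t(\omega)^p\le W\,(1+p\ln A).
\end{equation}
Let $n\le T$ be the last step at which $\omega$ is harmful; if there is none, the sum is zero. The fallback center at step $n$ is available at all earlier steps, and it is within distance $r_n$ of $x$. So for $t\le n$,
\[
\phi_t(\omega)^p\le\min\{r_t^p,\ A^pr_n^p\}\le W\min\{1/s_t,\ A^p/s_n\}.
\]
Since $h_t=s_t-s_{t-1}$, the sum in~\eqref{eq:penalty} is at most $W\int_0^{s_n}\min\{1/s,\,A^p/s_n\}\,\mathrm{d}s=W(1+p\ln A)$, as claimed.

Now fix $z$ and apply H\"older's inequality to $F(z)$, jointly over the random outcome, $t$, and $i$, with weights $h_t$. (For $p=1$ the first factor below is absent.) By Lemma~\ref{lem:anchor}, inequality~\eqref{eq:penalty}, Lemma~\ref{lem:radius}, and $\sum_i\delta_i^p=\delta^p$,
\begin{align*}
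F(z)
&\le\bigg(\E\sum_{t\le T}\sum_{i\in I_t(z)}h_t\,|z_i-m^t_i|^{p}\bigg)^{1-1/p}
\bigg(\sum_{i=1}^d\delta_i^p\ \E\sum_{t\le T}h_t\,\phi_t(i,z_i)^p\bigg)^{1/p}\\
&\le L^{1-1/p}\,\Big(\delta^p\cdot4^pL\,(1+p\ln A)\Big)^{1/p}
=4L\,(1+p\ln A)^{1/p}\,\delta .
\end{align*}
By~\eqref{eq:cost}, the expected cost of $x$ given $H$ is at most $\big(2+4pL(1+p\ln A)^{1/p}\big)\|x-c\|$. As $H$ and $c$ were arbitrary, the lemma follows from the minimality of $A$.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Dasgupta et~al.(2020)Dasgupta, Frost, Moshkovitz, and Rashtchian]{DFMR20}
S.~Dasgupta, N.~Frost, M.~Moshkovitz, and C.~Rashtchian.
Explainable $k$-means and $k$-medians clustering.
In \emph{ICML}, 2020. arXiv:2002.12538.

\bibitem[Esfandiari et~al.(2022)Esfandiari, Mirrokni, and Narayanan]{EMN22}
H.~Esfandiari, V.~Mirrokni, and S.~Narayanan.
Almost tight approximation algorithms for explainable clustering.
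In \emph{SODA}, 2022. arXiv:2107.00774.

\bibitem[Gamlath et~al.(2021)Gamlath, Jia, Polak, and Svensson]{GJPS21}
B.~Gamlath, X.~Jia, A.~Polak, and O.~Svensson.
Nearly-tight and oblivious algorithms for explainable clustering.
In \emph{NeurIPS}, 2021. arXiv:2106.16147.

\bibitem[Gupta et~al.(2023)Gupta, Pittu, Svensson, and Yuan]{GPSY23}
A.~Gupta, M.~R. Pittu, O.~Svensson, and R.~Yuan.
The price of explainability for clustering.
In \emph{FOCS}, 2023. arXiv:2304.09743.

\bibitem[Kulkarni(2026)]{K26}
J.~Kulkarni.
Early discoveries of Algorithmist I: Promise of provable algorithm synthesis at scale.
arXiv:2603.22363, 2026.

\bibitem[Makarychev et~al.(2025)Makarychev, Papanikolaou, and Shan]{MPS25}
K.~Makarychev, I.~Papanikolaou, and L.~Shan.
Dynamic algorithm for explainable $k$-medians clustering under $\ell_p$ norm.
In \emph{NeurIPS}, 2025. arXiv:2512.01150.

\bibitem[Makarychev and Shan(2021)]{MS21}
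K.~Makarychev and L.~Shan.
Near-optimal algorithms for explainable $k$-medians and $k$-means.
In \emph{ICML}, 2021. arXiv:2107.00798.

\bibitem[Makarychev and Shan(2022)]{MS22}
K.~Makarychev and L.~Shan.
Explainable $k$-means: Don't be greedy, plant bigger trees!
In \emph{STOC}, 2022. arXiv:2111.03193.

\bibitem[Makarychev and Shan(2023)]{MS23}
K.~Makarychev and L.~Shan.
Random cuts are optimal for explainable $k$-medians.
In \emph{NeurIPS}, 2023.

\bibitem[Ville(1939)]{V39}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\end{thebibliography}

\appendix

\section{The stopping rule in Section~\ref{sec:algorithm}}\label{apx:stopping}

This appendix is not needed for the proof. \cite{MPS25} stop the loop when $|C_v|<|C_u|/2$ in their Section~2, and when $|C_v|\le|C_u|/2$ in their Section~5. With median anchors, Theorem~\ref{thm:main} covers the second rule as it stands, and the first rule once Step 2(b) is added. We show that without Step 2(b), the first rule admits no bound in terms of $k$ and $p$.

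Let $p=d=2$ and $N\ge2$. Take the four centers $\pm c$ and $\pm c'$, where $c=(0,N^2)$ and $c'=(N,N^2+1)$, and use their median, the origin, as the anchor. The point $x=(0,N^2+1)$ is at distance $1$ from $c$ and at distance $N$ from $c'$. By~\eqref{eq:density}, the first cut used in the tree has the form $(2,\theta)$ with $-N^2<\theta<0$ with probability
\[
\frac{N^4}{2N^2+2(N^2+1)^2}\ge\frac14 .
\]
In that case $C_v=\{c,c'\}$, and the loop continues with the same anchor. The next cut used is in the second coordinate with probability $(2N^2+1)/(3N^2+1)\ge2/3$, and it then assigns $x$ to $c'$. So the expected cost of $x$ is at least $N/6$, while its reference cost is $1$.

\end{document}
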